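# The Optimal Response Time of Interactive Recurrent Neural Networks

Claude

*Autonomous unpublished manuscript*

Interactive analog neural networks realize every continuous translation of input streams, provided that they may delay their outputs without bound. Here, we ask how fast they can be when each input must be answered before the next one arrives. By a classical counting argument, a constant response time requires that the next $k$ inputs distinguish at most $2^{O(k)}$ histories. We prove that this condition is not sufficient, and we determine the exact deficit: on the order of $\log t/\log\log t$ steps for the $t$th input are necessary for an explicit translation that satisfies it, and are sufficient for all such translations. The lower bound holds for all bounded-state architectures built from smooth and rectifying operations, with arbitrary real weights that may change at every step. The upper bound is attained by evolving saturated-linear networks with four memory neurons and bounded total synaptic weight. We also locate the threshold for one step per input: $2^{O(k/\log^\alpha k)}$ distinguishable histories can always be handled if and only if $\alpha>1$.

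## 1 Introduction

The theory of neural computation measures networks against abstract machines. Siegelmann and Sontag (1994, 1995) showed that finite saturated-linear networks simulate Turing machines when their weights are rational and exceed them when their weights are real.

Cabessa and Siegelmann (2012) carried this comparison over to networks that exchange signals with an environment forever. They proved that real-weighted networks realize exactly the continuous translations of infinite streams. They proposed several further steps: letting the weights evolve, letting neurons be born and die, and understanding the input-output function when the silences of both parties are taken into account. Cabessa (2012) showed that evolving weights leave the class of translations unchanged.

These characterizations disregard time. The network records its input and may fall arbitrarily far behind. An agent whose next input depends on its last answer cannot work in this way, since whatever the environment might ask next must already be within reach. The question is then how many steps a network needs per input.

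Networks simulate Turing machines with constant slowdown (Siegelmann & Sontag, 1995; Chung & Siegelmann, 2021), and their real-time power has been studied by Moore (1998), Merrill et al. (2020), and Nowak, Svete, Du, and Cotterell (2023), among others. To our knowledge, the published real-time lower bounds that apply to any number of noise-free nonlinear units with arbitrary real weights rest on counting, in the tradition of Hartmanis and Stearns (1965) and Cole (1969). For a network with bounded states, $k$ steps reveal only $O(k)$ digits of the state, so they separate at most $2^{O(k)}$ histories.

In this paper, we establish a second limitation and show that the two together give the exact worst-case response time. Roughly speaking, a network cannot, at constant cost, bring data within reach, drop them, and fetch them again on many timescales at once. The main tool, lemma 6, labels an orbit of length $n$ with $O(n)$ bits so that the labels control its errors at all precisions simultaneously. As one consequence, the worst-case cost of simulating a one-dimensional cellular automaton interactively is $\Theta(\log t/\log\log t)$ steps per input.

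Several ideas come from elsewhere. Summing information over a binary tree of time intervals is the overlap, or information transfer, method (Cook & Aanderaa, 1969; Pătraşcu & Demaine, 2006), and widely separated timescales produce the ratio $\log t/\log\log t$ in Fredman and Saks (1989). These methods charge for accesses to memory cells, whereas one analog step can alter infinitely many digits. Our labels take the place of those accesses. The principle that complexity at small scales is paid for by expansion, or by its loss, comes from smooth ergodic theory (Yomdin, 1987; Downarowicz & Maass, 2009; Burguet, 2011). The upper bound combines the Cantor encoding of Siegelmann and Sontag with buffers of increasing sizes (Hennie & Stearns, 1966; Pippenger & Fischer, 1979). Bounding the total weight instead of the number of neurons follows Barron (1993) and Bartlett (1998).

Sections 2 to 4 give the definitions, and section 5 states the results. Sections 6 and 7 prove the upper and lower bounds. Section 8 discusses what remains open.

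## 2 Preliminaries

The letters of a word $w$ are $w(0),w(1),\dots$, and its length is $|w|$. For vectors, $|\cdot|$ is the Euclidean norm, and $\|\cdot\|$ is the associated operator norm. Logarithms are in base 2. We let $\ell(t)$ be the least $j\ge1$ with $j!\ge t$, so that $\ell(t)=\Theta(\log t/\log\log t)$. The saturated-linear function is $\sigma(\xi)=\min(1,\max(0,\xi))$, and it acts on vectors coordinatewise.

A *$q$-cell* is a half-open cube of the grid of mesh $2^{-q}$. At most $2^{d(q+1)}$ such cells meet $[0,1]^d$.

Random variables take finitely many values. Shannon entropy and mutual information are written $\mathsf H$ and $\mathsf I$. Entropy is at most the expected length of any prefix-free code. Since $\mathsf I(S;U)\le \mathsf I(V;U)+\mathsf I(S;U\mid V)$, we also have

$$\mathsf H(S)\le \mathsf I(U;V)+\mathsf H(S\mid U)+\mathsf H(S\mid V).\tag{2.1}$$

A map $F$ from a set $X\subseteq\mathbb R^d$ to $\mathbb R^{d'}$ is *$K$-tame* if every $x\in X$ can be given a matrix $J(x)$, a number $G(x)$, and a vector $g(x)$, with $\|J(x)\|\le K$ and $|g(x)|\le K$, such that

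$$|F(x')-F(x)-J(x)(x'-x)|\le G(x')-G(x)-\langle g(x),x'-x\rangle\tag{2.2}$$

for all $x,x'\in X$. This is a quantitative form of delta-convexity (Hartman, 1959; Veselý & Zajíček, 1989). A $C^2$ map on a compact convex set is tame, with $G$ a multiple of $|x|^2$. A difference $f_1-f_2$ of convex Lipschitz functions on $\mathbb R^d$ is tame, with $G=f_1+f_2$ and subgradients in place of gradients. A tuple of tame maps is tame, by adding their functions $G$. The following facts are standard in that theory, and we prove them to obtain the constants.

**Lemma 1.**

*(i) A $K$-tame map is $3K$-Lipschitz.*

*(ii) If $F_1$ is $K_1$-tame and $F_2$ is $K_2$-tame, then $F_2\circ F_1$ is $3K_1K_2$-tame.*

*(iii) If $\sum_{i,j}|M_{ij}|\le W$, then $x\mapsto\sigma(Mx+c)$ is $2W$-tame, whatever the size of $M$.*

**Proof.** Write $B(x,x')\ge0$ for the right side of equation 2.2. Then

$$B(x,x')\le B(x,x')+B(x',x)=\langle g(x')-g(x),x'-x\rangle,\tag{2.3}$$

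which gives (i).

For (ii), put $e=F_1(x')-F_1(x)-J_1(x'-x)$, so that $|e|\le B_1$. The error of $F_2\circ F_1$ with respect to $J_2J_1$ is at most $B_2+K_2B_1$, and

$$B_2=G_2(F_1(x'))-G_2(F_1(x))-\langle J_1^{\top}g_2,x'-x\rangle-\langle g_2,e\rangle .$$

Hence $G=G_2\circ F_1+2K_2G_1$ and $g=J_1^{\top}g_2+2K_2g_1$ are suitable.

For (iii), write $\sigma(\xi)=\max(\xi,0)-\max(\xi-1,0)$. Take for $G$ the sum of $\max(\xi,0)+\max(\xi-1,0)$ over the coordinates $\xi$ of $Mx+c$. ∎

## 3 Timed Interactive Computation

**3.1 The Timed Paradigm.** Let $\Sigma$ be an alphabet of $A\ge2$ letters. A *timed translation* is a map $\varphi:\Sigma^+\to\{0,1\}$ that gives the answer due after each history of inputs. Larger output alphabets can be treated one bit at a time.

A *pace* is a nondecreasing function $\tau:\mathbb N\to\{1,2,\dots\}$. Time is divided into rounds, and round $t$ lasts $\tau(t)$ steps. The environment sends a letter $s(t)$ at the first step of round $t$ and the silent symbol $\lambda$ at the other steps. A device *realizes $\varphi$ at pace $\tau$* if, for every infinite stream $s$ and every $t$, its answer at the end of round $t$ is $\varphi(s(0)\cdots s(t))$. The pace $\tau=1$ is called *real time*.

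**3.2 Distinguishable Histories.** Two words $u,v$ of the same length are *$k$-equivalent* if $\varphi(uw)=\varphi(vw)$ whenever $1\le|w|\le k$. The $(k+|w|)$-class of $u$, together with $w$, determines the $k$-class of $uw$.

Let $N(t,k)$ be the number of $k$-classes of words of length $t$, and put

$$\nu(k)=\sup_t\log N(t,k).$$

We say that $\varphi$ has *exponential growth* if $\nu(k)=O(k)$. For an arbitrary $\varphi$, we let $h(t)$ be the least positive integer such that $\log N(t',k)\le h(t)k$ for all $t'\le t$ and $k\ge1$. Note that $h(t)\le1+t\log A$.

**3.3 Examples.** A *cellular stack* is a half-infinite row of cells over a finite alphabet, initially blank, together with a nearest-neighbor update rule. Each input letter does one of four things: it pushes a given symbol, pops the first cell, applies the rule to all cells simultaneously, or asks whether the first cell holds a given symbol. Letters that are not questions are answered by 0. The next $k$ answers depend only on the first $k+1$ cells, so the resulting translation has exponential growth.

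Our second example is a table read at a moving address. Let $\rho_i$ be the least power of two that is at least $(i+1)^2$, and set

$$p_1=1,\qquad k_i=\rho_ip_i,\qquad p_{i+1}=2k_i.\tag{3.1}$$

Then $\sum_i1/\rho_i<1$ and $\log p_{i+1}=\Theta(i\log(i+1))$. Every $t\in\mathbb N$ has a unique expansion $t=\sum_i(\alpha_ip_i+\beta_ik_i)$ with $0\le\alpha_i<\rho_i$ and $\beta_i\in\{0,1\}$.

Let $f_1(e)=e$. Let $f_2(e)$ count the integers in $[1,e]$ that are divisible by their own number of binary digits, so that $f_2(e)=\Theta(e/\log 2e)$. Both functions equal 1 at $e=1$ and grow by steps of 0 or 1. For $f\in\{f_1,f_2\}$, put $a(t)=\sum_i\alpha_if(p_i)$, and define a translation over $\{0,1,\#\}$ by

$$\varphi(w\#0^t1^e)=w\big(a(t)+f(e)-1\big),\qquad w\in\{0,1\}^*,\ t\ge0,\ e\ge1.$$

The answer is 0 if this position does not exist or if the input has another form. We call these two translations $\varphi_1$ and $\varphi_2$. Thus $\varphi_1$ recites $w$, starting from the address obtained by clearing certain binary digits of $t$.

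**Lemma 2.** *The translation $\varphi_1$ satisfies $\nu(k)=O(k)$, and $\varphi_2$ satisfies $\nu(k)=O(k/\log 2k)$.*

**Proof.** We show that $\nu(k)=O(f(k))$, and we may assume that $k$ is a power of two. The function $a$ is additive over binary digits. Moreover, $a(2^b)$ is either 0 or $2^bf(p_i)/p_i$ with $p_i\le2^b<k_i$. Since $\log 2k_i=O(\log 2p_i)$, we get $a(2^b)=O(f(2^b))$. Hence some integer $E=O(f(k))$ exceeds $a(t)+f(k)$ for all $t<k$. There are three kinds of histories to consider.

1. The $k$-class of $w$ is determined by its first $E$ letters, or by all of $w$ if it is shorter.
2. The $k$-class of $w\#0^t$ is determined by $t\bmod k$ and by the two segments of $w00\cdots$ of length $E$ that start at $a(T)$ and $a(T+k)$, where $T=k\lfloor t/k\rfloor$.
3. For $e\ge1$, the $k$-class of $w\#0^t1^e$ is determined by the pattern of increments of $f$ on $(e,e+k]$ and by $f(e+k)-f(e)+1$ bits. For $f_1$, there is one pattern. For $f_2$, either $e<k$, or the increments form at most two arithmetic progressions with differences at least $\log 2k$. So there are $(2k)^{O(1)}$ patterns, each with $O(f(k))$ increments.

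After any other history, all answers are 0. ∎

## 4 Interactive Recurrent Neural Networks

We consider networks in which both the weights and the population of neurons may change. A *bounded evolving network* has a fixed number $d$ of memory neurons, with state $x(n)\in[0,1]^d$ and $x(0)=0$. At step $n$, it also has a finite layer of interneurons, of any size, and

$$x(n+1)=\sigma\big(M'_n\,\sigma(M_nx(n)+b_nu(n)+c_n)+c'_n\big).\tag{4.1}$$

The input $u(n)$ is 0 for silence and lies in $\{1,\dots,A\}$ for a letter. The weights and biases may depend on $n$ arbitrarily, but not on the input. Their *total weight*, which is the sum of their absolute values, must be bounded independently of $n$. The answer is the value of the first memory neuron. The networks of Cabessa and Siegelmann (2012) are obtained by keeping the weights constant and taking $M'_n=\mathrm{Id}$ and $c'_n=0$.

The lower bounds hold for a much wider class. A *tame system* consists of a set $X\subseteq[0,1]^d$, an initial state in $X$, $K$-tame transition maps $F_{n,a}:X\to X$ for $n\in\mathbb N$ and $a\in\Sigma\cup\{\lambda\}$, and $K$-Lipschitz readouts $O_n:X\to\mathbb R$. The constant $K\ge2$ does not depend on $n$. The system answers 0 if the readout is at most $1/3$, and 1 if it is at least $2/3$.

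By lemma 1, every bounded evolving network is a tame system. After rescaling, so is every finite network with bounded states that is built from $C^2$ operations and rectifiers and has an output margin. This covers logistic, tanh, and second-order networks, gated recurrent units, and ReLU or LSTM networks whose states stay bounded. No limit is placed on precision or on the computability of the weights.

## 5 The Response Time of Interactive Recurrent Neural Networks

**5.1 The Untimed Case.** For comparison, we recall what happens when outputs may be postponed freely. This result is not used below.

**Theorem 1** (Cabessa & Siegelmann, 2012). *A map from infinite binary streams to finite or infinite binary streams is realized by an interactive real-weighted network if and only if it is the limit, along the prefixes of its argument, of a prefix-monotone function on finite words.*

**5.2 The Timed Case.** Our main result identifies the paces that suffice for the translations of exponential growth.

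**Theorem 2.** *For any pace $\tau$, the following conditions are equivalent:*

*A. Every timed translation of exponential growth is realized at pace $\tau$ by a bounded evolving network with four memory neurons and rational weights.*

*B. The translation $\varphi_1$ is realized at pace $\tau$ by a tame system.*

*C. The translation of every cellular stack is realized at pace $\tau$ by a tame system.*

*D. $\tau(t)=\Omega(\log t/\log\log t)$.*

**Proof.** Condition A implies B and C by section 3.3 and lemma 1. Conditions B and C each imply D by propositions 5 and 6 of section 7. Condition D implies A by proposition 2 of section 6. ∎

In particular, no choice of real weights allows a finite saturated-linear network to realize $\varphi_1$ at a constant pace. An argument based on the order of growth of $\nu$ cannot show this, because an ordinary stack has $\nu(k)=\Theta(k)$ and runs at a constant pace on a finite rational network.

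The next result tells how far the growth must be reduced to guarantee real time.

**Theorem 3.** *For any real $\alpha\ge0$, the following conditions are equivalent:*

*A. Every timed translation with $\nu(k)=O(k/(\log 2k)^\alpha)$ is realized in real time by a bounded evolving network with four memory neurons and rational weights.*

*B. Every such translation is realized in real time by a tame system.*

*C. $\alpha>1$.*

**Proof.** Condition A implies B by lemma 1. Condition B implies C by lemma 2 and proposition 5. Condition C implies A by proposition 2. ∎

Finally, the same factor bounds the error of the counting estimate for every translation.

**Theorem 4.** *Let $\varphi$ be any timed translation. If a tame system realizes $\varphi$ at pace $\tau$, then $\tau(2t)=\Omega(h(t))$. Conversely, a bounded evolving network realizes $\varphi$ at a pace $O(h(t)\log t/\log\log t)$.*

**Proof.** The two statements are contained in lemma 4 and proposition 3, respectively. ∎

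## 6 The Upper Bounds

We first show that a bounded evolving network can run a pipelined memory. This memory holds a *record*, which lists the letters received with the most recent first and is padded with zeros. It also holds a *store*, which is an infinite bit string that is initially zero. Each step has $Q$ *slots*, where $Q$ is a constant.

An *instruction of depth $D$* is issued at some step $n$. It evaluates an arbitrary Boolean function of the first $D$ entries of the record and of the store, as they are at the start of that step. It writes the result at an address $p<D$ of the store, in a slot of a later step $n'$ such that

$$(n'-n)Q\ge3D.\tag{6.1}$$

A *program* is a set of instructions, fixed independently of the input, with three properties:

- Finitely many instructions are issued at each step.
- No two instructions use the same slot.
- No other instruction writes at an instruction's address during its steps $n,\dots,n'$.

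In addition, at the first step of each round, a program sets the answer to a Boolean function of the incoming letter and of a bounded number of initial entries of the record and the store. This function may depend on the round.

**Lemma 3.** *Every program is executed by a bounded evolving network with four memory neurons and rational weights.*

**Proof.** Put $B=2A+2$ and $\gamma=4B$. A sequence of digits $v_0,v_1,\dots$ in $\{0,\dots,B-1\}$ is represented by $v=\sum_qv_q\gamma^{-q-1}\in[0,1/4]$.

*Lookups.* Let $\theta$ represent a word $\pi$ of $D$ digits. The number $\gamma^D(v-\theta)$ lies in $[0,1/4]$ if the digits of $v$ begin with $\pi$, and outside $(-3/4,1)$ otherwise. Let $\theta_1,\dots,\theta_4$ be the numbers $\theta+\epsilon\gamma^{-D}$ for $\epsilon=-\frac12,-\frac14,\frac14,\frac12$. For $0<\eta\le1$, the indicator of the prefix $\pi$ is

$$\frac{4\gamma^D}{\eta}\Big[\sigma(\eta(v-\theta_1))-\sigma(\eta(v-\theta_2))-\sigma(\eta(v-\theta_3))+\sigma(\eta(v-\theta_4))\Big].$$

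Consequently, any function of the first $D$ digits that is bounded in absolute value by $\mu$ is a weighted sum of $4B^D$ interneurons, of total weight

$$O\big(B^D(\eta+\mu\gamma^D/\eta)\big).\tag{6.2}$$

We call this a lookup of depth $D$. If $D$ and $\mu$ are bounded, we take $\eta=1$, and its weight is bounded.

*Memory neurons.* The four neurons hold the answer, the record $y$, the store $z$, and a *belt* $c$. At the start of step $n$, digit $q$ of the belt belongs to slot number $nQ+q$. It is 1 if the bit addressed by that slot must be increased, 2 if it must be decreased, and 0 otherwise. Values in $[0,1]$ pass unchanged through an interneuron, so linear updates are available.

When a letter $u$ arrives, the record becomes $(u+y)/\gamma$. The digits of $v=2y+z$ encode the entries of both the record and the store. The new answer is therefore a lookup of bounded depth on $(u+v)/\gamma$. At silent steps, the answer and the record are copied.

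At every step, two lookups of depth $Q$ read the belt. One adds the required terms $\pm\gamma^{-p-1}$ to the store. The other subtracts from $\gamma^Qc$ its integer part, which advances the belt by $Q$ digits.

*Issuing instructions.* An instruction of depth $D$ sees the old bit at its address, so its belt digit is a function of the first $D$ digits of $v$. By equation 6.1, this digit goes to a position at least $3D-Q$ of the advanced belt. All instructions of depth $D$ issued at one step thus form a single lookup with $\mu=\gamma^{Q-3D}$, which is added to the belt. With $\eta=\gamma^{-D}$, equation 6.2 gives weight $O(\gamma^Q4^{-D})$. The sum over $D$ is bounded independently of the step. ∎

**Proposition 1.** *Let $m_0=1$, and let each $m_{j+1}/m_j$ be an integer that is at least 4. Let $b_j\ge\nu(4m_j)$ be integers, and put $D_j=3m_{j+1}+2\sum_{i\le j+1}b_i$. Suppose that*

$$\frac{D_j}{m_j}+\sum_{i\le j}\frac{b_i}{m_i}=O(\tau(m_j)).\tag{6.3}$$

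*Then $\varphi$ is realized at pace $\tau$ by a bounded evolving network with four memory neurons and rational weights.*

**Proof.** We describe a program. Each level $j\ge0$ has two buffers of $b_j$ bits, and the buffers are placed in the store in order of level. For each positive multiple $T$ of $m_j$, fix $b_j$-bit names for the $4m_j$-classes of histories of length $T$.

```
Procedure 1 (first step of round T)
  for each level j such that T is a positive multiple of m_j do
    issue b_j instructions of depth D_j that compute the name
      of the 4m_j-class of s(0)...s(T-1)
    let them write it to buffer (T/m_j mod 2) of level j
      during rounds T + m_j, ..., T + 2m_j - 1
  end for
  answer the incoming letter s(T)
```

We claim that at the start of round $t$, the buffers of level $j$ and the first $3m_j$ entries of the record determine the $m_j$-class of the history. Assume inductively that the instructions of earlier rounds were correct, and put $T=m_j(\lfloor t/m_j\rfloor-2)$. If $T\le0$, then $t<3m_j$, and these entries show the whole history. Otherwise, the name issued in round $T$ has been completely written and not yet overwritten. Fewer than $3m_j$ letters have arrived since it was issued, which proves the claim.

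Since $m_{j+1}\ge4m_j$, the claim at level $j+1$ shows that the instructions required in round $t$ exist with depth $D_j$. The claim at level 0 supplies the answer. The previous write to a buffer ends before the next one is issued, so the condition on addresses holds.

It remains to assign the slots. Choose $Q$ so that $Q\tau(m_j)$ is at least three times the left side of equation 6.3 for all $j$. An instruction of level $j$ waits at least $m_j\tau(m_j)$ steps, so equation 6.1 holds. The windows of rounds in which the names are written are nested or disjoint. A window of level $j$ has at least $Qm_j\tau(m_j)$ slots, and levels $0,\dots,j$ together need at most $m_j\sum_{i\le j}b_i/m_i$ of them. Slots can therefore be assigned greedily, in increasing order of level. Lemma 3 completes the proof. ∎

**Proposition 2.** *The conclusion of proposition 1 holds in each of the following cases:*

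*(i) $\nu(k)=O(k)$ and $\tau(t)=\Omega(\ell(t))$.*

*(ii) $\sum_k\nu(k)/k^2<\infty$ and $\tau=1$.*

**Proof.** Take $b_j=\lceil\nu(4m_j)\rceil$. In case (i), let $m_j=4^jj!$. The left side of equation 6.3 is $O(j+1)$, and $\ell(m_j)\ge j$. In case (ii), let $m_j=4^j$. Since $\nu$ is nondecreasing, $\sum_jb_j/m_j$ converges, so the left side is bounded. ∎

**Proposition 3.** *Every timed translation is realized by a bounded evolving network at a pace $O(h(t)\ell(t))$.*

**Proof.** Put $n_t=h(0)+\dots+h(t-1)$. Define a translation $\varphi'$ over $\Sigma\cup\{\lambda\}$ as follows. A word $U$ of length $n_{t+1}$ is mapped to $\varphi(U(n_0)\cdots U(n_t))$, where a $\lambda$ at one of these positions is read as some fixed letter. Words of other lengths are mapped to 0.

Suppose that $n_t\le|U|<n_{t+1}$, and let $k$ be the number of the $n_i$ that lie in $(|U|,|U|+m]$. The $m$-class of $U$ is determined by the $k$-class of $U(n_0)\cdots U(n_{t-1})$, together with $U(n_t)$ if that letter has been read. If $k\le1$, the number of possibilities is bounded, since $N(t,1)\le2^A$. If $k\ge2$, then $m\ge(k-1)h(t)$, so $\log N(t,k)\le2m$. Hence $\varphi'$ has exponential growth, and it is realized at pace $\ell$ by proposition 2.

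Code the letters of $\varphi'$ by $u+1$, where $u\in\{0,\dots,A\}$ is the value on the input line. This only changes biases. Grouping rounds $n_t,\dots,n_{t+1}-1$ of the network into one round then realizes $\varphi$. The grouped rounds have nondecreasing lengths, bounded by $h(t)\ell(n_{t+1})$. Finally, $n_{t+1}=O((t+1)^2)$ gives $\ell(n_{t+1})=O(\ell(t))$. ∎

## 7 The Lower Bounds

We begin with the classical counting argument.

**Lemma 4.** *Let a tame system realize $\varphi$ at pace $\tau$. There is a constant $C$ such that, whenever $q\ge Ck\tau(t+k)$, the $q$-cell of the state after a history of length $t$ determines the $k$-class of that history. Consequently, $h(t)=O(\tau(2t))$.*

**Proof.** By lemma 1, the readouts during the next $k$ rounds are Lipschitz functions of the state, with constant $K(3K)^{k\tau(t+k)}$. For large $C$, they vary by less than $1/3$ on a $q$-cell. Hence $\log N(t,k)=O(k\tau(t+k))$. The last statement follows from this bound for $k\le t$, and from $N(t,k)\le A^k$ for $k>t$. ∎

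To go further, we need to recover the middle of an orbit from its two ends. We treat the linear case first. For a $d\times d$ matrix $M$, write

$$\operatorname{gr}M=\{(v,Mv):v\in\mathbb R^d\},\qquad \operatorname{vol}M=\det(\mathrm{Id}+M^{\top}M)^{1/2}\ge1.$$

**Lemma 5.** *Let $M=M_2M_1$ and $\kappa=\operatorname{vol}M_1\operatorname{vol}M_2/\operatorname{vol}M$. Then $\kappa\ge1$, and there is a linear map $P:\mathbb R^{2d}\to\mathbb R^{3d}$ with $\|P\|\le\kappa$ that has the following property. For $\delta=(\delta_0,\delta_1,\delta_2)$, put $\Delta=(\delta_0,\delta_2)$ and*

$$e=\operatorname{dist}((\delta_0,\delta_1),\operatorname{gr}M_1)+\operatorname{dist}((\delta_1,\delta_2),\operatorname{gr}M_2).$$

*Then $\operatorname{dist}(\Delta,\operatorname{gr}M)\le2\kappa e$ and $|\delta-P\Delta|\le4\kappa e$.*

**Proof.** Let $T=\{(v,M_1v,Mv):v\in\mathbb R^d\}$ and $V=\det(\mathrm{Id}+M_1^{\top}M_1+M^{\top}M)^{1/2}$. Write $\kappa=\kappa_1\kappa_2$, where

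$$\kappa_1=V/\operatorname{vol}M,\qquad\kappa_2=\operatorname{vol}M_1\operatorname{vol}M_2/V.$$

Deleting the middle component maps $T$ bijectively onto $\operatorname{gr}M$. This map has norm at most 1 and multiplies volumes by $1/\kappa_1$. So $\kappa_1\ge1$, and the inverse map has norm at most $\kappa_1$. Let $P$ be the orthogonal projection onto $\operatorname{gr}M$ followed by this inverse.

The space $T$ is the kernel of $L\delta=(\delta_1-M_1\delta_0,\ \delta_2-M_2\delta_1)$. Adding $M_2$ times the first block of rows to the second turns $L$ into $(-Y\mid\mathrm{Id})$, where $Y$ consists of $M_1$ placed above $M$. Thus $\det LL^{\top}=\det(\mathrm{Id}+Y^{\top}Y)=V^2$.

Multiply the $i$th block of rows of $L$ by $(\mathrm{Id}+M_iM_i^{\top})^{-1/2}$, and call the result $U$. Each block of $U$ has orthonormal rows, and the two blocks of $U\delta$ have as norms the two terms of $e$. The diagonal blocks of $UU^{\top}$ are identities. Its eigenvalues are therefore $1\pm c_1,\dots,1\pm c_d$, where the $c_i\in[0,1]$ are the singular values of its off-diagonal block. Moreover,

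$$\prod_i(1-c_i^2)=\det UU^{\top}=\kappa_2^{-2}.$$

Hence $\kappa_2\ge1$, and every eigenvalue is at least $\kappa_2^{-2}/2$. The point $\delta^*$ of $T$ nearest to $\delta$ therefore satisfies $|\delta-\delta^*|\le2\kappa_2e$.

Let $\Delta^*\in\operatorname{gr}M$ consist of the outer components of $\delta^*$. The first inequality follows from $|\Delta-\Delta^*|\le|\delta-\delta^*|$. The second follows from $\delta-P\Delta=(\delta-\delta^*)-P(\Delta-\Delta^*)$. ∎

Let $n$ be a power of two. The *dyadic intervals* of $[0,n]$ are obtained by repeated halving, down to length 1. Those of length at least 2 are called *nodes*. The halves of a node $I$ are written $I'$ and $I''$. Given maps $F_0,\dots,F_{n-1}:X\to X$, an *orbit* is a sequence $x=(x_0,\dots,x_n)$ with $x_{t+1}=F_t(x_t)$.

**Lemma 6.** *Let $X\subseteq\mathbb R^d$, and let $F_0,\dots,F_{n-1}$ be $K$-tame with $K\ge2$. Every orbit can be given a label $L_I$ at each node $I$, containing an integer $r_I\ge1$, so that the following hold, with constants depending only on $d$:*

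*(i) Each node has a prefix-free code for its labels. For every orbit, both the total length of the codewords and $\sum_Ir_I$ are $O(n\log K)$.*

*(ii) Let $I=[a,c]$ be a node with midpoint $b$. If two orbits $x,x'$ have the same labels at all nodes contained in $I$, including $I$ itself, then*

$$|x'_b-x_b|\le2^{r_I+1}\,|(x'_a-x_a,\ x'_c-x_c)|.$$

**Proof.** Fix $J_t,G_t,g_t$ as in equation 2.2 for each $F_t$. For an orbit $x$ and a dyadic interval $I=[a,c]$, put $M_I=J_{c-1}(x_{c-1})\cdots J_a(x_a)$. At a node $I$, apply lemma 5 to $M_{I'}$ and $M_{I''}$ to obtain $\kappa_I$ and $P_I$. Set $r_I=1+\lceil\log\kappa_I\rceil$. The product of the $\kappa_I$ telescopes, so

$$\sum_Ir_I\le2n+\sum_t\log\operatorname{vol}J_t(x_t)=O(n\log K).\tag{7.1}$$

We define the labels by induction on the length of $I$, together with a number $G_I(x)$ and a vector $g_I(x)\in\mathbb R^{2d}$. The invariant is that two orbits with equal labels at all nodes contained in $I$ satisfy

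$$\operatorname{dist}(\Delta_I,\operatorname{gr}M_I(x))\le B_I(x,x'):=G_I(x')-G_I(x)-\langle g_I(x),\Delta_I\rangle,\tag{7.2}$$

where $\Delta_I=(x'_a-x_a,\ x'_c-x_c)$. We also require $|g_I|\le1$ at nodes.

For $I=[t,t+1]$, take $G_I=G_t(x_t)$ and $g_I=(g_t(x_t),0)$. Then equation 7.2 follows from equation 2.2, and $|g_I|\le K$.

*The label of a node.* Put $R=2^{r_I}$ and $\eta=1/(32R^2)$. Round $g_{I'}$ and $g_{I''}$ to nearest points $\gamma'$ and $\gamma''$ of the lattice $(\eta/d)\mathbb Z^{2d}$. The rounding errors are at most $\eta$. Define

$$L_I=(r_I,\gamma',\gamma'').$$

Write $r_I$ in unary, followed by the lattice coordinates in binary, with a length determined by $r_I$. This takes $O(r_I+\log K)$ bits if $I$ has length 2, and $O(r_I)$ bits otherwise. With equation 7.1, this gives (i).

*The midpoint.* Let $x,x'$ have equal labels at all nodes contained in $I$. Put $\delta=(x'_a-x_a,\ x'_b-x_b,\ x'_c-x_c)$, and let $e$ be as in lemma 5 for the matrices of $x$. By induction, $B_{I'}$ and $B_{I''}$ are nonnegative for both orders of their arguments. As in equation 2.3,

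$$B_{I'}(x,x')\le\langle g_{I'}(x')-g_{I'}(x),\Delta_{I'}\rangle\le2\eta|\delta|,$$

and likewise for $I''$. Hence $e\le4\eta|\delta|$. Writing $P=P_I(x)$, we obtain from lemma 5

$$|\delta-P\Delta_I|\le4Re\le16R\eta|\delta|\le|\delta|/2.\tag{7.3}$$

Therefore $|\delta|\le2|P\Delta_I|\le2R|\Delta_I|$, which gives (ii).

*The invariant.* For every orbit, subtract the linear terms recorded in its label:

$$\widetilde G=G_{I'}-\langle\gamma',(x_a,x_b)\rangle+G_{I''}-\langle\gamma'',(x_b,x_c)\rangle,$$

$$\widetilde g=(g_{I'}-\gamma',0)+(0,g_{I''}-\gamma'')\in\mathbb R^{3d}.$$

Then $|\widetilde g|\le2\eta$. Define $G_I=4R\widetilde G$ and $g_I=4RP_I^{\top}\widetilde g$, so that $|g_I|\le8R^2\eta\le1$. The orbits $x$ and $x'$ share $R$, $\gamma'$, and $\gamma''$. Using the first inequality of equation 7.3, we find

$$\frac{B_I(x,x')}{4R}=B_{I'}(x,x')+B_{I''}(x,x')+\langle\widetilde g(x),\delta-P\Delta_I\rangle\ge e-8R\eta e\ge\frac e2.$$

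By lemma 5, $\operatorname{dist}(\Delta_I,\operatorname{gr}M_I(x))\le2Re\le B_I(x,x')$. This is equation 7.2. ∎

We can now bound the information that a tame system brings within reach twice, summed over the timescales of equation 3.1.

**Proposition 4.** *Let a tame system realize $\varphi$ at pace $\tau$. Let $r,c\ge1$ be integers, let $n=p_{r+1}$, let $u$ be a random word of fixed length, and let $z$ be a letter. For each $i\le r$ and each node $I$ of length $2k_i$, let $S_I$ be a random variable. Suppose that, for each of the two halves of $I$, the variable $S_I$ is determined by the $cp_i$-classes of the histories $uz^t$, where $t$ ranges over the multiples of $p_i$ in that half. Then*

$$\sum_I\mathsf H(S_I)=O\big(n\,\tau(|u|+(c+1)n)\big),$$

*with a constant depending only on the system and on $c$.*

**Proof.** Put $s=\tau(|u|+(c+1)n)$, and let $x_t$ be the state after $uz^t$. The map taking $x_t$ to $x_{t+1}$ does not depend on the value of $u$, and it is $2^{O(s)}$-tame by lemma 1. Label the random orbit by lemma 6. Then

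$$\sum_I\mathsf H(L_I)=O(sn),\qquad\sum_I\mathbb E\,r_I=O(sn),\tag{7.4}$$

where both sums run over all nodes.

Let $\Lambda_I$ be the tuple of the labels of all nodes contained in $I$. It is empty if $I$ has length 1. At a node,

$$\mathsf H(\Lambda_I)\le\mathsf H(\Lambda_{I'})+\mathsf H(\Lambda_{I''})-\mathsf I(\Lambda_{I'};\Lambda_{I''})+\mathsf H(L_I).$$

Summing over all nodes gives

$$\sum_I\mathsf I(\Lambda_{I'};\Lambda_{I''})\le\sum_I\mathsf H(L_I)=O(sn).\tag{7.5}$$

Now fix $i\le r$ and a node $I$ of length $2k_i$. By lemma 4, there is an integer $q=O(sp_i)$ such that the $q$-cell of $x_t$ determines the $cp_i$-class of $uz^t$, for all $t\le n$.

Given $\Lambda_{I'}$, reveal these cells at the multiples of $p_i$ in $I'$. Begin with the two endpoints of $I'$, which costs $O(sp_i)$ bits. Continue with the midpoints of the nodes $E\subseteq I'$ of length $|E|>p_i$, in decreasing order of length. When the turn of $E$ comes, its labels and the cells at its endpoints are known. By lemma 6(ii), the possible states at its midpoint form a set of diameter at most $2^{r_E+1}\sqrt{2d}\,2^{-q}$. This set meets $2^{O(r_E)}$ cells, whatever the value of $q$. Hence

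$$\mathsf H(S_I\mid\Lambda_{I'})=O\Big(sp_i+\sum_{E\subseteq I',\ |E|>p_i}\mathbb E\,r_E\Big),\tag{7.6}$$

and the same holds for $I''$.

Apply equation 2.1 to $S_I$, $\Lambda_{I'}$, and $\Lambda_{I''}$, and sum over $i$ and $I$. The mutual informations contribute $O(sn)$ by equation 7.5. The terms $sp_i$ contribute $O(sn\sum_i1/\rho_i)=O(sn)$. The ranges of lengths $(p_i,k_i]$ are disjoint, so each node $E$ occurs in at most one instance of equation 7.6. The remaining terms therefore contribute $O(sn)$ by equation 7.4. ∎

**Proposition 5.** *If a tame system realizes $\varphi_1$ at pace $\tau$, then $\tau(t)=\Omega(\log t/\log\log t)$. No tame system realizes $\varphi_2$ at a bounded pace.*

**Proof.** Let $n=p_{r+1}$, let $w$ be uniform in $\{0,1\}^n$, and take $u=w\#$ and $z=0$. Consider a node $I=[T,T+2k_i]$. For $0\le\alpha<\rho_i$,

$$a(T+\alpha p_i)=a(T+k_i+\alpha p_i)=a(T)+\alpha f(p_i).$$

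After $w\#0^t$, the input $1^{p_i}$ reveals the $f(p_i)$ bits of $w$ that start at $a(t)$. So the hypothesis of proposition 4 holds with $c=1$ if $S_I$ is the block of $\rho_if(p_i)$ bits starting at $a(T)$. This block lies inside $w$, since $a(T)\le T$ and $\rho_if(p_i)\le k_i$. There are $n/2k_i$ such nodes. After division by $n$, proposition 4 gives

$$\sum_{i\le r}\frac{f(p_i)}{p_i}=O\big(\tau(4p_{r+1})\big).$$

For $f_1$, the left side is $r$. Given a large $t$, take the largest $r$ with $4p_{r+1}\le t$. Then $\log t=O(r\log r)$, so $\tau(t)=\Omega(\log t/\log\log t)$.

For $f_2$, the $i$th term is $\Omega(1/(i\log(i+1)))$. The sum diverges, so $\tau$ is unbounded. ∎

**Proposition 6.** *There is a cellular stack that a tame system can realize only at paces $\tau(t)=\Omega(\log t/\log\log t)$.*

**Proof.** Cells carry permanent marks that delimit segments, and the first cell of a segment is its *head*. Each cell holds a data bit, and data bits move one cell toward the top of the stack at each update. Each cell also holds two echo symbols, which are bits or blanks. Echo symbols travel from the head to the last cell of the segment on one track and return on the other. In a segment of $k/2$ cells, they thus form a delay line of $k$ updates.

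A head behaves as follows. If the returning echo is blank, it emits its data bit and sends a copy into the delay line. Otherwise, it emits the echo, discards its data bit, and sends a blank. The emitted bit becomes the data bit of the preceding cell, if there is one. This is a nearest-neighbor rule. Starting with blank echoes, a segment of $k/2$ cells turns successive incoming blocks $Y_0,Y_1,Y_2,\dots$ of $k$ bits into $Y_0,Y_0,Y_2,Y_2,\dots$.

Let $n=p_{r+1}$. Let $u$ push a configuration that consists, from the top, of segments of lengths $k_1/2,\dots,k_r/2$, followed by $n$ unmarked cells. The echoes are blank, and the data bits are independent and uniform. Then $|u|\le2n$. Let $z$ be the letter that applies the rule.

We claim that any $k_i$ consecutive bits emitted by head $i$ before time $n$ are copies of distinct initial bits. They come from distinct incoming positions within a span of $3k_i$. The incoming stream consists of the initial bits of segment $i$, followed by the emissions of head $i+1$ or, if $i=r$, by the bits of the unmarked cells. Since $k_{i+1}\ge3k_i$, the claim follows by downward induction on $i$.

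For a node $I=[T,T+2k_i]$, let $S_I$ be the block that head $i$ emits during $[T,T+k_i)$ and emits again during $[T+k_i,T+2k_i)$. By the claim, $\mathsf H(S_I)=k_i$. Head $i$ lies among the first $p_i$ cells, so its emissions during $[t,t+p_i)$ depend only on the first $2p_i$ cells at time $t$. These cells can be read with $O(p_i)$ questions and pops. Proposition 4 therefore applies with a fixed $c$ and gives $r=O(\tau((c+3)p_{r+1}))$. We conclude as in proposition 5. ∎

## 8 Conclusion

Once answers have deadlines, interactive analog networks face a limitation that neither the untimed theory nor the counting of histories detects. For translations of exponential growth, the worst-case response time is $\Theta(\log t/\log\log t)$. Real weights, evolving weights, and the birth and death of interneurons do not lower it, as long as the number of memory neurons and the total weight stay bounded. For real time, the threshold on the scale of theorem 3 lies at $\nu(k)=k/\log k$.

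The two sides of these results differ in scope. The lower bounds apply to ordinary finite networks. The matching constructions use exact arithmetic and may need exponentially many interneurons. They show that the bounds are optimal for bounded total weight, and they leave open whether networks of fixed size are slower still on the same examples.

Other questions remain. Theorem 4 determines the response time of an individual translation only up to the factor $\log t/\log\log t$, and an exact criterion would have to measure the reuse of information as well as its amount. Our proof also needs a fixed number of memory neurons, bounded states, and an output margin. We do not know whether bounded total weight alone, in an unrestricted saturated-linear architecture, forces the same delay.
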